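\documentclass[oneside,english]{amsart}
\usepackage{amsthm}
\usepackage{amstext}
\usepackage{amssymb}

\newcommand{\noun}[1]{\textsc{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Asm}{\textnormal{\textsc{Assembly}}}
\newcommand{\Spa}{\textnormal{\textsc{Sparse}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{SDD Approximability Determines the Complexity of an Element}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be an element matrix of bounded order that is positive definite,
or semidefinite with the constants as its null space. Let $\sigma$ be the
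generalized condition number of its best approximation by a diagonally
scaled \noun{sdd} matrix. We show that solving systems assembled from copies
of $E$, with arbitrary connectivity and weights, is equivalent to solving
general sparse systems of condition number $\sqrt{\sigma}$. The reductions
in both directions are randomized, use exact real arithmetic, and lose only
polylogarithmic factors. For linear simplicial elements the hard systems can
be realized on manifolds glued from congruent simplices, with a piecewise
constant coefficient. A triangle with obtuse angle $\gamma$ corresponds to
condition number $\tan(\gamma/2)$.
\end{abstract}
\maketitle

\section{Introduction}

A scalar elliptic finite element system can be preconditioned by replacing
each element matrix with a symmetric diagonally dominant (\noun{sdd})
matrix~\cite{BHV,ACST}. Avron, Shklarski, and Toledo~\cite{AST} examined the
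limits of this method. They gave an ill-conditioned element that has a good
\noun{sdd} approximation, and a flat triangle that has none. The second
example defeats one method. It leaves open whether such an element makes
linear systems hard for other methods too. We prove that it does, and that
the quality of the best approximation says exactly how hard.

We write $A[x]=x^{T}Ax$, and $\one$ for the vector of ones. Norms are
Euclidean or spectral unless marked otherwise, and $\kappa(A)$ is the ratio
of the extreme nonzero singular values of $A$.

\begin{defn}
An \emph{element} is a symmetric positive semidefinite $k$-by-$k$ matrix $E$
with positive diagonal. It is \emph{elliptic} if its null space is $\{0\}$ or
the span of $\one$. Its \emph{approximation ratio} $\sigma(E)$ is the least
$K$ such that
\[
F^{T}F\preceq E\preceq K\,F^{T}F
\]
for some $F$ with at most two nonzeros per row. If there is no such $K$, then
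$\sigma(E)=\infty$.
\end{defn}

The matrices $F^{T}F$ are the diagonally scaled \noun{sdd}
matrices~\cite{BCPT}. They form a closed cone, so the minimum is attained. If
$E\one=0$, then $F\one=0$ and $F^{T}F$ is a graph Laplacian. In that case
$\sigma(E)$ is the optimal generalized condition number studied
in~\cite{ACST,AST}. An elliptic element satisfies $\sigma(E)\leq\kappa(E)$,
by comparison with $I$ or with $I-\one\one^{T}/k$.

\begin{defn}
An \emph{assembly} of $E$ of size $m$ is a matrix $A$ given in the form
\[
A[u]=\sum_{t=1}^{m}w_{t}\,E[P_{t}u],\qquad w_{t}>0.
\]
Each of the $k$ \emph{slots} of $P_{t}u$ holds an entry of $u$ or the constant
zero (a Dirichlet condition), and no entry of $u$ occurs twice in one copy.

In the problem $\Asm(E)$ the input matrix $A$ is a nonsingular assembly of
$E$, given with a bound $U\geq\kappa(A)$. In the problem $\Spa(\tau)$, where
$\tau\geq1$, it is any nonsingular real $m$-by-$m$ matrix with at most four
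nonzeros in each row and column and with $\kappa(A)\leq\tau$. In both problems
we are given $b$ and $0<\epsilon<1$, and we must find $x$ with
$\|x-A^{-1}b\|\leq\epsilon\|A^{-1}b\|$.
\end{defn}

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$. The
letter $\Lambda$ denotes a quantity, not the same at each occurrence, that is
at most $C_{k}\log^{c}(2mU\tau\kappa(E)/\epsilon)$ for an absolute constant
$c$. We omit $U$ when the input is an instance of $\Spa(\tau)$. One problem
\emph{reduces} to another if a randomized algorithm solves an instance of size
$m$, with high probability, using $m\Lambda$ exact real operations and
$\Lambda$ calls to a solver for the other problem. Each call must have size at
most $m\Lambda$, condition bound at most $e^{\Lambda}$, and error tolerance at
least $e^{-\Lambda}$.

\begin{thm}\label{thm:main}
Let $E$ be an element and let $\tau\geq1$.
\begin{enumerate}
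\item[(a)] If $\sigma(E)\leq\tau^{2}$, then $\Asm(E)$ reduces to $\Spa(\tau)$.
\item[(b)] If $E$ is elliptic and $\sigma(E)\geq\tau^{2}$, then $\Spa(\tau)$
reduces to $\Asm(E)$.
\item[(c)] If $\sigma(E)=\infty$, then $\Spa(\tau)$ reduces to $\Asm(E)$ for
every $\tau$, with the constant in $\Lambda$ depending on $E$.
\end{enumerate}
In particular, for every elliptic element the problems $\Asm(E)$ and
$\Spa(\sqrt{\sigma(E)})$ reduce to each other.
\end{thm}

Thus, among elliptic elements of bounded order, no feature other than
$\sigma(E)$ affects the complexity of $\Asm(E)$ by more than polylogarithmic
factors. Element-by-element preconditioning solves this problem in
$m\sqrt{\sigma(E)}\,\Lambda$ operations. Conjugate gradients on the normal
equations solves $\Spa(\tau)$ in $m\tau\Lambda$ operations. A polynomial
improvement of the first bound for any one elliptic element would improve the
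second bound at $\tau=\sqrt{\sigma(E)}$. It would therefore also improve the
first bound for all other elements with the same ratio. The theorem is an
equivalence, and it gives no unconditional lower bound.

For a fixed element with an arbitrary null space we obtain a dichotomy.

\begin{cor}
Fix an element $E$. If its null space can be defined by equations with at most
two unknowns each, then $\Asm(E)$ can be solved in nearly linear time.
Otherwise $\Spa(\tau)$ reduces to $\Asm(E)$ for every $\tau$.
\end{cor}

\begin{proof}
The condition says that $E$ has the same null space as some $F$ with at most
two nonzeros per row, which is equivalent to $\sigma(E)<\infty$. Apply part~(a)
with constant $\tau$, or part~(c).
\end{proof}

The easy side of the corollary also follows from the solver of Daitch and
Spielman~\cite{DS}. The closest earlier work on the hard side is by Kyng and
Zhang~\cite{KZ}. They proved that two-commodity, truss, and total variation
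systems are as hard as general linear systems. Ding, Kyng, Probst Gutenberg,
and Zhang~\cite{DKPZ} did the same for Laplacians of two-dimensional
complexes. These results treat particular structures and allow the condition
number to grow polynomially. Theorem~\ref{thm:main} treats every elliptic
element, identifies the condition number that it can simulate, and shows that
this value is sharp. Our assemblies have arbitrary connectivity and share
individual scalar unknowns. Section~\ref{sec:manifold} realizes the hard ones
on triangulated manifolds when the element is a linear simplex. We do not
claim that they are meshes of Euclidean domains.

\section{Liftings and Single Elements}

\subsection{Liftings}

All our reductions use Nepomnyaschikh's fictitious space lemma~\cite{Nep}.

\begin{defn}
Let $M$ and $\hat{M}$ be positive definite. We say that $\hat{M}$ \emph{lifts}
$M$ if there are a number $a\leq\Lambda$ and a linear map $\Phi$ such that
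\begin{enumerate}
\item[(i)] $M[\Phi y]\leq a\hat{M}[y]$ for all $y$, and
\item[(ii)] every $x$ equals $\Phi y$ for some $y$ with $\hat{M}[y]\leq aM[x]$.
\end{enumerate}
We also require that $\Phi$ and $\Phi^{T}$ can be applied in nearly linear
time, with polylogarithmic dependence on the accuracy.
\end{defn}

Since $\hat{M}^{-1}[\Phi^{T}b]=\max_{y}(b^{T}\Phi y)^{2}/\hat{M}[y]$, the two
conditions give
\[
a^{-1}M^{-1}\preceq\Phi\hat{M}^{-1}\Phi^{T}\preceq aM^{-1}.
\]
The step $x\leftarrow x+a^{-1}\Phi\hat{M}^{-1}\Phi^{T}(b-Mx)$ therefore
multiplies the $M$-norm of the error by at most $1-a^{-2}$. The matrices to
which we apply this have condition numbers at most $e^{\Lambda}$. Hence
applying $\hat{M}^{-1}$, $\Phi$ and $\Phi^{T}$ to accuracy $e^{-\Lambda}$, for
a larger $\Lambda$, keeps the factor below $1-a^{-2}/2$. So solving with $M$
reduces to solving with any matrix that lifts it. A bounded number of liftings
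can be composed.

\subsection{A Normal Form}

The next lemma shows that a path is always a nearly optimal approximation.
When $\sigma(E)$ is large, one cut of the path is responsible.

\begin{lem}\label{lem:normal}
Let $E$ be positive definite. In expected time $O(1)$ one can find an ordering
of the slots, a nonsingular diagonal matrix $D$, and numbers
$s_{1}<\dots<s_{k}$ with the following properties. Put $H=DED$ and
$h_{j}=s_{j+1}-s_{j}$. Let $\chi_{j}$ be the indicator vector of
$\{j+1,\dots,k\}$, and let
\[
Q[v]=v_{1}^{2}+\sum_{j<k}\frac{(v_{j+1}-v_{j})^{2}}{h_{j}^{2}},\qquad
K=\max\Bigl(1,\;\max_{j<k}h_{j}^{2}H[\chi_{j}]\Bigr).
\]
Then $H[\one]$, $H[s]$ and all the $|s_{i}|$ are $O(1)$, and
\[
Q[v]\lesssim H[v]\lesssim K\,Q[v]\quad\text{for all }v,\qquad K\asymp\sigma(E).
\]
\end{lem}

\begin{proof}
Let $t$ be a centered Gaussian vector with covariance $E^{-1}$. The mean of
$E[t]$ is $k$, and a standard normal variable lies in $[-\delta,\delta]$ with
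probability at most $\delta$. So with probability at least $3/4$ we have
$E[t]\leq8k$ and $t_{i}^{2}\geq(E^{-1})_{ii}/(64k^{2})$ for all $i$. Repeat
until this holds, and put $D=\diag(t)$. Then $H[\one]\leq8k$ and
$(H^{-1})_{ii}\leq64k^{2}$. In the same way, using covariance $H^{-1}$, find
$s$ with
\[
H[s]\leq8k,\qquad(s_{i}-s_{l})^{2}\geq H^{-1}[e_{i}-e_{l}]/(64k^{4})
\quad\text{for all }i\neq l.
\]
Order the slots so that $s$ increases. The inequality
$(w^{T}v)^{2}\leq H^{-1}[w]H[v]$ now gives $|s_{i}|\lesssim1$ and
$Q[v]\lesssim H[v]$. The expansion
$v=v_{1}\one+\sum_{j}(v_{j+1}-v_{j})\chi_{j}$ gives $H[v]\lesssim KQ[v]$.
Therefore $\sigma(E)=\sigma(H)\lesssim K$.

Conversely, let $F^{T}F\preceq H\preceq\sigma(E)F^{T}F$ and let
$v=h_{j}\chi_{j}$. Then $|v_{l}|\lesssim1$ and
$|v_{i}-v_{l}|\leq|s_{i}-s_{l}|$. For a row $\alpha e_{i}+\beta e_{l}$ of $F$,
\[
|\alpha v_{i}+\beta v_{l}|
\leq|\alpha||s_{i}-s_{l}|+|\alpha+\beta||v_{l}|
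\leq|\alpha s_{i}+\beta s_{l}|+|\alpha+\beta|(|s_{l}|+|v_{l}|).
\]
Thus $\|Fv\|^{2}\lesssim\|Fs\|^{2}+\|F\one\|^{2}\lesssim1$, and so
$H[v]\lesssim\sigma(E)$.
\end{proof}

\subsection{Singular Elements}

For $\eta>0$ let $E_{\eta}=E+\eta\diag(E)$. This matrix is positive definite,
and adding $\eta\diag(E)$ to an approximation of $E$ shows that
$\sigma(E_{\eta})\leq\sigma(E)$. A copy of $E_{\eta}$ is the sum of one copy of
$E$ and $k$ copies of weight $\eta$, each with all slots but one set to zero.
So an assembly of $E_{\eta}$ is also an assembly of $E$.

\begin{lem}\label{lem:singular}
If the null space of $E$ is spanned by $\one$ and $\eta=1/(4k\kappa(E)^{2})$,
then $\sigma(E_{\eta})\geq\sigma(E)/18$ and
$\kappa(E_{\eta})\lesssim\kappa(E)^{3}$. If $\sigma(E)=\infty$, then there is
$c_{E}>0$ with $\sigma(E_{\eta})\geq c_{E}/\eta$ for all $\eta>0$.
\end{lem}

\begin{proof}
Let $K=\sigma(E_{\eta})$ and $F^{T}F\preceq E_{\eta}\preceq KF^{T}F$.

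In the first case scale so that $\|E\|=1$, and put $\rho=\kappa(E)$. Then
$K\leq\rho$. Also $1/(2\rho)\leq E_{ii}\leq1$, which gives the bound on
$\kappa(E_{\eta})$. Form $F_{0}$ by subtracting the sum of each row of $F$ from
one of the nonzeros in that row. Then $F_{0}\one=0$ and
\[
\|F-F_{0}\|\leq\|F\one\|\leq\sqrt{k\eta}=1/(2\rho).
\]
For $u\perp\one$ we have $\|Fu\|^{2}\geq E[u]/K\geq\|u\|^{2}/\rho^{2}$. Hence
$\frac12\|Fu\|\leq\|F_{0}u\|\leq\frac32\|Fu\|$. We also have
$E_{\eta}[u]\leq2E[u]$. Therefore
$\frac29\|F_{0}u\|^{2}\leq E[u]\leq4K\|F_{0}u\|^{2}$. Adding a constant to $u$
changes neither form, so $\sigma(E)\leq18K$.

In the second case let $\Pi$ be the orthogonal projector onto the null space of
$E$. The vectors in $\range E$ that have at most two nonzeros do not span
$\range E$, since otherwise $\sigma(E)$ would be finite. Choose a nonzero
$u\in\range E$ orthogonal to all of them. On each coordinate plane the
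functional $f\mapsto f^{T}u$ vanishes wherever $\Pi f=0$. So
$(f^{T}u)^{2}\leq C_{E}\|\Pi f\|^{2}$ for all $f$ with at most two nonzeros.
Summing over the rows of $F$ gives
\[
0<E[u]\leq K\|Fu\|^{2}\leq KC_{E}\tr(\Pi E_{\eta}\Pi)\leq KC_{E}\,\eta\tr E.
\qedhere
\]
\end{proof}

\section{Inapproximable Elements Encode Sparse Systems}\label{sec:hard}

This section proves parts (b) and (c) of Theorem~\ref{thm:main}. By
Lemma~\ref{lem:singular}, with $\eta=c_{E}/\tau^{2}$ in part~(c), it is enough
to treat a positive definite $E$ with $\tau^{2}\leq18\sigma(E)$.

We use the notation of Lemma~\ref{lem:normal}, so $\tau^{2}\lesssim K$. If
$K=1$ or $k\leq2$, then $\tau=O(1)$ and Richardson iteration on the normal
equations solves $\Spa(\tau)$ directly. Otherwise fix an index $j$ that attains
the maximum in the definition of $K$, and put
\[
h=h_{j},\qquad\chi=\chi_{j},\qquad r=j(k-j)\geq2,\qquad
c=\frac{H\chi}{h\,H[\chi]}.
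\]
By the definition of $c$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stiff}
\sum_{i>j}c_{i}=\frac1h,\qquad K\,(c^{T}v)^{2}\leq H[v]\quad\text{for all }v.
\end{equation}

Every unknown in this section has a \emph{type} $i$ and is placed only in slot
$i$. Multiplying the unknowns of type $i$ by $D_{ii}$ turns an assembly of $H$
into an assembly of $E$, so we may work with $H$. All weights are $1$. We call
the value of the assembled quadratic form the \emph{energy}.

\subsection{Extracting a Finite Difference}

Inequality~\eqref{eq:stiff} says that the element strongly penalizes one linear
expression. The entries of $c$ may be huge and the points $s_{i}$ may cluster
at many scales, so this expression is hard to use directly. The following
identity combines a bounded number of copies into an ordinary finite
difference. It uses the differencing argument familiar from linear functional
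equations~\cite{Sz}, together with the proof of the Chinese remainder theorem.
We write $\Delta^{r}p=\sum_{\ell=0}^{r}(-1)^{r-\ell}\binom{r}{\ell}p_{\ell}$.

\begin{lem}\label{lem:crt}
There is a function $\nu:\mathbb{R}^{2}\to\mathbb{Z}$ with $\sum|\nu|=O(1)$,
supported on points with coordinates $O(1)$, such that for every function
$g:\mathbb{R}\to\mathbb{R}$,
\[
\sum_{a,b}\nu(a,b)\,g(a+bs_{i})=
\begin{cases}
0 & i\leq j,\\
\Delta^{r}\bigl(g(0),g(h),\dots,g(rh)\bigr) & i>j.
\end{cases}
\]
\end{lem}

\begin{proof}
Finitely supported functions on $\mathbb{R}^{2}$, or on $\mathbb{R}$, form a
commutative ring under convolution. Write $\delta$ for a point mass. The linear
map $\pi_{i}$ with $\pi_{i}\delta_{(a,b)}=\delta_{a+bs_{i}}$ is a ring
homomorphism. Let $\omega=\delta_{(h,0)}-1$, so that
$\pi_{i}\omega=\delta_{h}-1$ for all $i$. For $l\leq j<i$ put
\[
b_{il}=\frac{h}{s_{i}-s_{l}}\in(0,1],\qquad
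\beta_{il}=\delta_{(-b_{il}s_{l},\,b_{il})}-1.
\]
Then $\pi_{l}\beta_{il}=0$ and $\pi_{i}\beta_{il}=\delta_{h}-1$. Define
\[
\nu=\omega^{r}-\prod_{i>j}\Bigl(\omega^{j}-\prod_{l\leq j}\beta_{il}\Bigr).
\]
For $i>j$, the map $\pi_{i}$ sends the $i$th factor to zero, so
$\pi_{i}\nu=(\delta_{h}-1)^{r}$. For $l\leq j$, the map $\pi_{l}$ sends each of
the $k-j$ factors to $(\delta_{h}-1)^{j}$, so $\pi_{l}\nu=0$. These are the
required identities. Expanding $\nu$ gives $O(1)$ signed point masses. Each is
located at a sum of at most $r$ points with bounded coordinates.
\end{proof}

A \emph{port} is a tuple of unknowns $(v_{i})_{i>j}$, one of each type $i>j$.
Its \emph{reading} is $\sum_{i>j}c_{i}v_{i}$. The port is in \emph{standard
state} $p$ if all its unknowns equal $hp$. Its reading is then $p$,
by~\eqref{eq:stiff}.

\begin{lem}\label{lem:test}
There is an assembly of size $O(1)$, on $r+1$ ports and some private unknowns,
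with two properties.
\begin{enumerate}
\item[(i)] If the ports have readings $p_{0},\dots,p_{r}$, then the energy is
$\gtrsim K(\Delta^{r}p)^{2}$.
\item[(ii)] If the ports are in standard states
$p_{\ell}=\alpha+\beta\ell+\xi_{\ell}$, then the private unknowns can be chosen
so that the energy is
$\lesssim\alpha^{2}+\beta^{2}+K\max_{\ell}\xi_{\ell}^{2}$.
\end{enumerate}
Every unknown occurs in some copy.
\end{lem}

\begin{proof}
We name unknowns $v_{i}(x)$, where $i$ is the type and $x\in\mathbb{R}$ is a
label. For each $(a,b)$ in the support of $\nu$, take a copy of $H$ whose slot
$i$ holds $v_{i}(a+bs_{i})$. Port $\ell$ is $(v_{i}(\ell h))_{i>j}$. These
unknowns all occur, by Lemma~\ref{lem:crt}. The other unknowns that occur are
private. The same lemma gives
\[
\sum_{a,b}\nu(a,b)\sum_{i=1}^{k}c_{i}\,v_{i}(a+bs_{i})=\Delta^{r}p.
\]
Together with~\eqref{eq:stiff}, this proves~(i).

For (ii), let $\xi(x)$ be the piecewise linear interpolant of the values
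$\xi_{\ell}$, extended by constants outside $[0,r]$. Set
$v_{i}(x)=h\alpha+\beta x+h\,\xi(x/h)$ for all $i$. This agrees with the given
states of the ports. The copy $(a,b)$ holds the vector
\[
(h\alpha+\beta a)\one+\beta b\,s+w,\qquad
w_{i}=h\,\xi\bigl((a+bs_{i})/h\bigr).
\]
The function $\xi$ and its Lipschitz constant are bounded by
$2\max|\xi_{\ell}|$, and $a$, $b$ and $h$ are $O(1)$. Hence
$Q[w]\lesssim\max\xi_{\ell}^{2}$. The bounds on $H[\one]$, $H[s]$ and $H[w]$
from Lemma~\ref{lem:normal} prove~(ii).
\end{proof}

\subsection{Addition}

The last assembly pushes the readings toward a polynomial of degree less than
$r$, which need not be linear. We therefore store a number as the linear
coefficient of a polynomial. Testing the rows and columns of a table, as we do
next, is borrowed from low-degree testing~\cite{RS}.

Let $q=2r-2\geq r$. A \emph{rod} consists of ports numbered $1,\dots,q$,
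together with a port $0$ whose slots are all zero. Its reading is $P'(0)$,
where $P$ is the polynomial of degree at most $q$ whose value at $\ell$ is the
reading of port $\ell$. The rod is in standard state $x$ if each port $\ell$ is
in standard state $\ell x$. Its reading is then $x$.

\begin{lem}\label{lem:add}
There is an assembly of size $O(1)$, on three rods and some private unknowns,
with two properties.
\begin{enumerate}
\item[(i)] If the rods have readings $x,y,z$, then the energy is
$\gtrsim K(x+y-z)^{2}$.
\item[(ii)] If they are in standard states $x,y,z$, then the private unknowns
can be chosen so that the energy is $\lesssim x^{2}+y^{2}+K(x+y-z)^{2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Arrange ports in an array indexed by $\{0,\dots,q\}^{2}$. The three rods occupy
the positions $(\ell,0)$, $(0,\ell)$ and $(\ell,\ell)$, and the other ports are
private. Attach the assembly of Lemma~\ref{lem:test} to every $r+1$ consecutive
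ports of every row and column.

Suppose that all the corresponding differences of readings vanish. Then the
readings are the values of a polynomial $g$ of degree less than $r$ in each of
two variables. The polynomials $g(t,0)$, $g(0,t)$ and $g(t,t)$ have degree at
most $q$. Their derivatives at $0$ are therefore $x$, $y$ and $z$, and the
chain rule gives $z=x+y$. It follows that, for arbitrary readings, the linear
functional $x+y-z$ is a linear combination of the differences, with
coefficients that depend only on $r$. This proves~(i).

For (ii), put each private port $(\ell,\ell')$ in standard state
$\ell x+\ell'y$. Each row and column is then an affine sequence, except for an
error of at most $q|x+y-z|$ on the diagonal. Apply Lemma~\ref{lem:test}(ii).
\end{proof}

The lemma remains valid if we identify two of the rods or set a rod to zero.
The result is still an assembly, because the slots of a copy hold unknowns of
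different types.

\subsection{The Reduction}

As in~\cite{KZ}, we first rewrite the given system using only very simple
equations.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $G$ be the matrix of an instance of $\Spa(\tau)$, scaled so that its
largest entry has magnitude $1$. Then $\|x\|\leq\tau\|Gx\|$. Round its entries
to multiples of $2^{-L}$, where $L=\lceil\log_{2}(8\tau)\rceil$. The result
$G'$ satisfies $\|G-G'\|\leq1/(2\tau)$, so $\|G'x\|\asymp\|Gx\|$.

Put $x_{i,0}=x_{i}$, and introduce variables $x_{i,l}$ with equations
$x_{i,l}+x_{i,l}=x_{i,l-1}$ for $1\leq l\leq L$. When these hold, each entry of
$G'x$ is a signed sum of at most $4(L+1)$ of the variables $x_{i,l}$. Introduce
variables for its partial sums, with one equation of the form
$\alpha+\beta=\gamma$ for each term. Replace both the empty sum and the full
sum by the constant zero. There are $O(mL)$ equations, and every variable occurs
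in $O(1)$ of them.

Let $y$ be the vector of new variables and let $N(x,y)$ be the vector of
residuals. Each entry of $G'x$ is a combination of $O(L)$ residuals with
coefficients $O(L)$, and each residual is used for $O(1)$ entries. Hence
\[
\|G'x\|\leq\Lambda\|N(x,y)\|\quad\text{for all }x,y.
\]
If $y$ consists of the true halves and partial sums, then only the last
equation of each sum can fail. In that case $\|N(x,y)\|=\|G'x\|$ and
$\|y\|\leq\Lambda\|x\|$.

Take one rod for each variable and one assembly from Lemma~\ref{lem:add} for
each equation. Let $A$ be their sum, and let $\Phi v$ list the readings of the
rods of $x_{1},\dots,x_{m}$. Lemma~\ref{lem:add}(i) gives
$K\|G\Phi v\|^{2}\leq\Lambda A[v]$. Conversely, given $x$, put all the rods in
the standard states of the true values. Lemma~\ref{lem:add}(ii) and
$\tau^{2}\lesssim K$ give a vector $v$ with $\Phi v=x$ and
\[
A[v]\leq\Lambda\bigl(\|x\|^{2}+K\|Gx\|^{2}\bigr)\leq\Lambda K\|Gx\|^{2}.
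\]
So $A$ lifts $KG^{T}G$, and we can solve the normal equations. All weights are
$1$, and every unknown occurs in at least one and at most $O(1)$ copies.
Written as an assembly of $E$, the matrix is therefore nonsingular with
condition number $O(\kappa(E))$.
\end{proof}

\section{Approximable Elements Yield Well-Conditioned Systems}

This section proves Theorem~\ref{thm:main}(a). An \noun{sdd} preconditioner
already gives an operator with the right spectrum, but that operator is dense.
To obtain a sparse matrix, we take the weighted differences along the edges of
the preconditioner as unknowns. We then need a sparse, well-conditioned way of
forcing these unknowns to be the differences of one vector.

\subsection{Passing to an Incidence Matrix}

We call $B$ an \emph{incidence matrix} if each row has at most two nonzeros and
these have equal magnitude. That magnitude is the \emph{weight} of a nonzero
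row. The matrix $B^{T}B$ is then \noun{sdd}.

We use the following result of Daitch and Spielman~\cite{DS}, which builds
on~\cite{ST}. If $C$ is given, has full column rank, and has at most two
nonzeros per row, then systems in $C^{T}C$ can be solved in nearly linear
time, with polylogarithmic dependence on the condition number and the accuracy.

Let $A$ be the given assembly, of order $n\leq km$. Scale it so that its
largest diagonal entry is $1$. Then $A\succeq I/U$.

\begin{lem}\label{lem:incidence}
In time $m\Lambda$ one can find a positive diagonal matrix $D$, an incidence
matrix $B$, and a matrix $S$ with $O(1)$ nonzeros per row, such that
\[
\|SBx\|^{2}\asymp A[Dx],\qquad\|Bx\|^{2}\lesssim A[Dx],\qquad\|S\|\lesssim\tau.
\]
Both $B$ and $S$ have $O(m)$ rows. The diagonal entries of $D$, and the weights
and all $n$ singular values of $B$, lie in $[e^{-\Lambda},e^{\Lambda}]$.
\end{lem}

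\begin{proof}
Replacing $E$ by $E_{1/U}$ adds $\diag(A)/U\preceq A$ to $A$. By
Lemma~\ref{lem:normal} we can write $E_{1/U}=F^{T}S_{0}^{T}S_{0}F$, where $F$
is square and invertible with at most two nonzeros per row, and
$\|z\|\lesssim\|S_{0}z\|\lesssim\tau\|z\|$. Let $C$ be the stack of the
matrices $\sqrt{w_{t}}FP_{t}$, and let $S_{1}$ be block diagonal with blocks
$S_{0}$. Then $\|S_{1}Cu\|^{2}\asymp A[u]$ and $\|Cu\|^{2}\lesssim A[u]$.

Change signs in $C$ so that every row with two nonzeros has one of each sign.
Call the result $\bar{C}$, and put $M=\bar{C}^{T}\bar{C}+I/U$. This matrix has
nonpositive off-diagonal entries and eigenvalues in $[1/U,O(1)]$, so $M^{-1}$
is entrywise nonnegative. We use the standard scaling by an approximation to
$M^{-1}\one$; see~\cite{AJSS}. With the solver above, compute $d$ such that
$\|Md-\one\|_{\infty}\leq1/2$. Then $1\lesssim d_{i}\leq2U\sqrt{n}$. Put
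$D=\diag(d)$.

Up to sign, each entry of $CDx$ has the form $\alpha x_{i}-\theta\beta x_{l}$,
with $\alpha\geq\beta\geq0$ and $\theta=\pm1$. The row sums of $DMD$ are
positive. Hence $M[Dx]=\sum\alpha\beta(x_{i}-x_{l})^{2}+W[x]$ for a nonnegative
diagonal $W$, where the sum runs over the rows of $C$. The expression
$(\alpha x_{i}-\theta\beta x_{l})^{2}-\alpha\beta(x_{i}-\theta x_{l})^{2}$ does
not depend on $\theta$. Therefore
\[
\sum\alpha\beta(x_{i}-\theta x_{l})^{2}+W[x]=\|CDx\|^{2}+\|Dx\|^{2}/U
\lesssim A[Dx].
\]
Split each row of $CD$ into the two rows $\beta(x_{i}-\theta x_{l})$ and
$(\alpha-\beta)x_{i}$, and let $B$ consist of all these rows. Since
$\beta^{2}\leq\alpha\beta$, the last inequality bounds the rows of the first
kind. Each row of the second kind is a row of $CD$ minus a row of the first
kind. So $\|Bx\|^{2}\lesssim A[Dx]$. Let $S$ add each pair of rows, with the
proper sign, and then apply $S_{1}$. Thus $SB=S_{1}CD$ and
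$\|SBx\|\gtrsim\|x\|/\sqrt{U}$.

Finally, delete the rows of $B$ of weight less than $c_{0}/(\tau\sqrt{mU})$,
and the matching columns of $S$. For a small enough constant $c_{0}$, this
changes $\|SBx\|$ by at most a factor of two. The stated ranges follow from
the bounds on $d$, $\|S\|$, $\|Bx\|$ and $\|SBx\|$.
\end{proof}

\subsection{A Sparse Test for Membership in the Range}

We alternate squaring and sparsification, as Peng and Spielman do~\cite{PS}.
Their recursion acts on vectors indexed by vertices. Ours acts on vectors
indexed by edges, and it must keep track of their distance from the range of
the incidence matrix. The sampling rule in the first lemma is that of Kyng and
Sachdeva~\cite{KS}. The second lemma follows the expander approach to
sparsification of Spielman and Teng~\cite{ST2}.

Both lemmas use the matrix Chernoff bound~\cite{Tropp} in the following form.
Suppose that independent positive semidefinite random matrices of order at most
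$P$ have norms at most $\delta^{2}/(C\log P)$, and that their expected sum is
an orthogonal projector $\Pi$. If $C$ is a large constant, then their sum lies
between $(1-\delta)\Pi$ and $(1+\delta)\Pi$ with probability at least
$1-P^{-10}$. Here and in the two lemmas $0<\delta<1/2$, the number $P\geq2$
bounds both dimensions of $B$, and the conclusions hold with high probability
in $P$.

\begin{lem}\label{lem:square}
Let $B$ be an incidence matrix with $p$ rows, and let
$q=\lceil C\delta^{-2}\log P\rceil$. In time nearly linear in $pq$ one can find
a matrix $T$, with at most $2pq$ rows and at most two nonzeros per row, such
that
\[
(1-\delta)\dist(f,\range B)\leq\|Tf\|\leq(1+\delta)\|f\|\quad\text{for all }f.
\]
Moreover, $TB$ is an incidence matrix,
$\|TB\|_{F}\leq(1+\delta)\|B\|_{F}/\sqrt2$, and every weight of $TB$ is at
least $1/(2\sqrt{q})$ times the least weight of $B$.
\end{lem}

\begin{proof}
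Let $c$ be a nonzero column of $B$. For each $e$ in its support, repeat the
following $q$ times. Draw $e'$ with probability $c_{e'}^{2}/\|c\|^{2}$, and
give $T$ the row
\[
f\mapsto\frac{c_{e'}f_{e}-c_{e}f_{e'}}{\sqrt{2q(c_{e}^{2}+c_{e'}^{2})}}.
\]
By Lagrange's identity, the expected sum of the squares of these rows is
\[
\frac{1}{2\|c\|^{2}}\sum_{e<e'}(c_{e'}f_{e}-c_{e}f_{e'})^{2}
=\frac12\Bigl(\sum_{e}f_{e}^{2}-\frac{(c^{T}f)^{2}}{\|c\|^{2}}\Bigr),
\]
where the sums run over the support of $c$. This is half of a projector, and
each row has squared norm at most $1/(2q)$. So the Chernoff bound applies to
each column. In addition, for each row $e$ of $B$ with $z<2$ nonzeros, give $T$
the row $f\mapsto\sqrt{1-z/2}\,f_{e}$. Summing, we get
\[
(1-\delta)W\preceq T^{T}T\preceq(1+\delta)W,\qquad
W=I-\frac12\sum_{c}\frac{cc^{T}}{\|c\|^{2}}.
\]
Each index lies in the support of at most two columns, so
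$0\preceq W\preceq I$. Also $Wf=f$ for $f\perp\range B$. This proves the bounds
on $\|Tf\|$. Since $\|B^{T}c\|\geq\|c\|^{2}$, we have
$\tr(B^{T}WB)\leq\|B\|_{F}^{2}/2$, which proves the Frobenius bound.

If $c$ is column $v$, then row $e$ of $B$ is $c_{e}(x_{v}+\theta_{e}x_{l_{e}})$
with $\theta_{e}\in\{0,\pm1\}$. The sampled row of $TB$ is
\[
\frac{c_{e}c_{e'}}{\sqrt{2q(c_{e}^{2}+c_{e'}^{2})}}\,
(\theta_{e}x_{l_{e}}-\theta_{e'}x_{l_{e'}}).
\]
It has the required form. If it is nonzero, its weight is at least
$\min(|c_{e}|,|c_{e'}|)/(2\sqrt{q})$. The other nonzero rows of $TB$ are rows
of $B$ divided by $\sqrt2$.
\end{proof}

\begin{lem}\label{lem:sparsify}
Let $B$ be an incidence matrix with $n$ columns whose weights differ by factors
less than $2^{\ell}$, where $\ell\geq1$. In nearly linear time one can find a
matrix $F$ with at most two nonzeros per row, and a matrix $R$ with one nonzero
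per row, such that
\begin{enumerate}
\item[(i)] $\range B\subseteq\range F$, and the nonzero singular values of $F$
lie between $1/O(\log^{3}P)$ and $3$;
\item[(ii)] $(1-\delta)\|g\|\leq\|Rg\|\leq(1+\delta)\|g\|$ for all
$g\in\range F$;
\item[(iii)] $F$ has $O(n\ell\log P)$ columns, $R$ has
$O(n\ell\delta^{-2}\log^{8}P)$ rows, and the nonzeros of $R$ are at least $1$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $F$ is block diagonal, and it is zero in the zero rows of $B$. The
rows of $B$ whose only nonzero lies in a given column form one block. This
block has a single column, the unit vector proportional to those nonzeros.

Every other row has the form $w_{e}(x_{i}-\theta x_{l})$ with $\theta=\pm1$.
Divide these rows into $O(\ell)$ classes, in each of which $\theta$ is constant
and $w\leq|w_{e}|<2w$ for some $w$. View a class as an unweighted bipartite
multigraph in which $e$ joins a left copy of $i$ to a right copy of $l$.

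Saranurak and Wang~\cite[Theorems 1.2 and 4.1]{SW} show how to find, in nearly
linear time, vertex-disjoint subgraphs of conductance at least
$\phi\asymp\log^{-3}P$ that contain at least half of the edges. Repeating on
the remaining edges, we partition the class into such subgraphs, with each
vertex in $O(\log P)$ of them. Each subgraph gives a block of $F$, with one
column for each of its vertices. The row of the edge $e=(a,b)$ is
\[
z\mapsto\frac{w_{e}}{w}
\Bigl(\frac{z_{a}}{\sqrt{\deg a}}-\frac{z_{b}}{\sqrt{\deg b}}\Bigr),
\]
where degrees are taken in the subgraph. By Cheeger's inequality, the nonzero
singular values of the block lie in $[\phi/\sqrt2,2\sqrt2]$. Setting
$z_{a}=w\sqrt{\deg a}\,x_{i}$ on left copies and
$z_{b}=\theta w\sqrt{\deg b}\,x_{l}$ on right copies reproduces $Bx$. This
proves (i) and the bound on the number of columns.

Let $\Pi$ be the orthogonal projector onto $\range F$, and let $F_{e}$ be row
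$e$ of $F$. Then $\Pi_{ee}\leq2\phi^{-2}\|F_{e}\|^{2}$. Let $R$ keep coordinate
$e$ independently with probability
$p_{e}=\min(1,2C\delta^{-2}\phi^{-2}\|F_{e}\|^{2}\log P)$, and multiply it by
$p_{e}^{-1/2}$. The Chernoff bound for $\Pi R^{T}R\Pi$ gives~(ii); the terms
with $p_{e}=1$ are deterministic and can be split into small pieces. Finally,
$\sum_{e}\|F_{e}\|^{2}$ is at most nine times the number of columns, which
gives the bound on the number of rows.
\end{proof}

\begin{lem}\label{lem:range}
Let $B$ be as in Lemma~\ref{lem:incidence}. In time $m\Lambda$ one can find a
matrix $N$, acting on pairs $(f,y)$, with at most $m\Lambda$ rows and columns,
at most four nonzeros per row, and $\|N\|=O(1)$, such that
\begin{enumerate}
\item[(i)] $\dist(f,\range B)\leq\Lambda\|N(f,y)\|$ for all $f$ and $y$;
\item[(ii)] for every $f\in\range B$ there is $y$ with $\|y\|\leq\Lambda\|f\|$
and $\|N(f,y)\|\leq\|f\|/\tau$.
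\end{enumerate}
\end{lem}

\begin{proof}
Choose a positive integer $J\leq\Lambda$ such that
$2^{1-J/2}\|B\|_{F}\|x\|\leq\|Bx\|/\tau$ for all $x$. Put $\delta=1/(4J)$, so
that $(1+\delta)^{2J}\leq2$ and $(1-\delta)^{2J}\geq1/2$. Let $B_{0}=B$. For
$i=1,\dots,J$, apply Lemma~\ref{lem:square} to $B_{i-1}$ to get $T_{i}$, apply
Lemma~\ref{lem:sparsify} to $T_{i}B_{i-1}$ to get $F_{i}$ and $R_{i}$, and put
$B_{i}=R_{i}T_{i}B_{i-1}$. Each $B_{i}$ is an incidence matrix, and
$\|B_{i}\|_{F}\leq2^{1-i/2}\|B\|_{F}$.

All weights that arise are at most $2\|B\|_{F}$ and at least
$(2\sqrt{q})^{-J}$ times the least weight of $B$. So one value
$\ell\leq\Lambda+J\log_{2}(4q)$ serves in every round. The bound in
Lemma~\ref{lem:sparsify}(iii) depends on the previous round only through
$\log P$. Hence one value $P\leq m\Lambda$ bounds the dimensions in every
round.

Let $f_{0}=f$ and $y=(z_{1},f_{1},\dots,z_{J},f_{J})$. The vector $N(f,y)$
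consists of the blocks
\[
a_{i}=T_{i}f_{i-1}-F_{i}z_{i},\qquad b_{i}=f_{i}-R_{i}F_{i}z_{i}\qquad
(1\leq i\leq J),
\]
and a last block $f_{J}$. The matrix $N$ is block bidiagonal with blocks of
bounded norm, and it has at most four nonzeros per row.

Let $d_{i}=\dist(f_{i},\range B_{i})$. For every $x$, the vector
$F_{i}z_{i}-T_{i}B_{i-1}x$ lies in $\range F_{i}$. Therefore
\begin{align*}
(1-\delta)d_{i-1} & \leq\|T_{i}(f_{i-1}-B_{i-1}x)\|\\
& \leq\|a_{i}\|+(1-\delta)^{-1}\|R_{i}F_{i}z_{i}-B_{i}x\|\\
& \leq\|a_{i}\|+(1-\delta)^{-1}\bigl(\|b_{i}\|+\|f_{i}-B_{i}x\|\bigr).
\end{align*}
Minimizing over $x$ gives
$d_{i-1}\leq(1-\delta)^{-2}(d_{i}+\|a_{i}\|+\|b_{i}\|)$. Since
$d_{J}\leq\|f_{J}\|$, we conclude that $d_{0}\leq2\sqrt{2J+1}\,\|N(f,y)\|$.
This proves~(i).

If $f=Bx$, take $f_{i}=B_{i}x$, and let $z_{i}$ be the shortest solution of
$F_{i}z_{i}=T_{i}f_{i-1}$. Then $a_{i}=0$, $b_{i}=0$, $\|f_{i}\|\leq2\|f\|$ and
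$\|z_{i}\|\leq\Lambda\|f\|$. The choice of $J$ gives $\|f_{J}\|\leq\|f\|/\tau$.
This proves~(ii).
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $D$, $B$, $S$ and $N$ from Lemmas~\ref{lem:incidence}
and~\ref{lem:range}, and define
\[
C(f,y)=\bigl(Sf,\;\tau N(f,y),\;f,\;y\bigr),\qquad
\Phi(f,y)=D(B^{T}B)^{-1}B^{T}f.
\]
The matrix $C$ has $O(1)$ nonzeros per row, and its singular values lie in
$[1,O(\tau)]$. Applying $\Phi$ or $\Phi^{T}$ takes one \noun{sdd} solve. The
vector $B(B^{T}B)^{-1}B^{T}f$ is the projection of $f$ onto $\range B$. So
Lemma~\ref{lem:range}(i) gives
\[
A[\Phi(f,y)]^{1/2}\lesssim\|Sf\|+\|S\|\dist(f,\range B)\leq\Lambda\|C(f,y)\|.
\]
Conversely, given $u=Dx$, take $f=Bx$ and the vector $y$ of
Lemma~\ref{lem:range}(ii). Then $\Phi(f,y)=u$ and
$\|C(f,y)\|^{2}\leq\|SBx\|^{2}+\Lambda\|Bx\|^{2}\leq\Lambda A[u]$. Hence
$C^{T}C$ lifts $A$.

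Next we remove the dense columns. Write $\xi$ for the argument of $C$, and
rescale $C$ so that $\|C\|\leq1$ and $\|\xi\|\lesssim\tau\|C\xi\|$. For each
column $j$, build a balanced binary tree whose leaves are its nonzeros. For a
node $v$, let $\omega_{v}$ be the Euclidean norm of the entries below it.
Introduce a variable $\zeta_{v}$, with intended value $\omega_{v}\xi_{j}$, and
the row
\[
\zeta_{v}-\omega_{v}\xi_{j}\quad\text{if $v$ is the root},\qquad
\zeta_{v}-\frac{\omega_{v}}{\omega_{v'}}\zeta_{v'}\quad
\text{if $v$ has parent $v'$}.
\]
Each entry of $C\xi$ is a signed sum of the intended values of $O(1)$ leaves.
Express this sum by partial sums, with the empty sum and the full sum replaced
by zero, as in Section~\ref{sec:hard}. Include the partial sums in $\zeta$. The
resulting matrix $\hat{C}$ has entries of magnitude at most $1$, and at most
three nonzeros in each row and column. In particular, $\|\hat{C}\|\leq3$.

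Let $\zeta^{*}$ be the vector of intended values. Then
$\|\hat{C}(\xi,\zeta^{*})\|=\|C\xi\|$. The squares of the ratios
$\omega_{v}/\omega_{v'}$ over the children of $v'$ sum to $1$. So passing from
one level of the trees to the next does not increase the norm of the values or
of the errors. The depth is logarithmic, and therefore
\[
\|\zeta^{*}\|\leq\Lambda\|\xi\|,\qquad
\|\zeta-\zeta^{*}\|\leq\Lambda\|\hat{C}(\xi,\zeta)\|.
\]
It follows that $\|C\xi\|\leq\Lambda\|\hat{C}(\xi,\zeta)\|$ and
$\|(\xi,\zeta)\|\leq\Lambda\tau\|\hat{C}(\xi,\zeta)\|$. With $\mu=6/\tau$, the
matrix $\hat{M}=\hat{C}^{T}\hat{C}+\mu^{2}I$ thus lifts $C^{T}C$, through the
map $(\xi,\zeta)\mapsto\xi$.

If $\tau<2$, then $\kappa(\hat{M})\leq2$ and we solve with $\hat{M}$ by
Richardson iteration. Otherwise put
\[
G=\begin{bmatrix}\mu I & \hat{C}\\ \hat{C}^{T} & -\mu I\end{bmatrix},
\qquad\text{so that}\qquad
G^{2}=\begin{bmatrix}\hat{C}\hat{C}^{T}+\mu^{2}I & 0\\ 0 & \hat{M}\end{bmatrix}.
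\]
The matrix $G$ has at most four nonzeros in each row and column, and
$\kappa(G)^{2}\leq1+9/\mu^{2}=1+\tau^{2}/4\leq\tau^{2}$. Two solves with $G$
give one solve with $\hat{M}$.
\end{proof}

The proof never uses the fact that the copies are equal. Part~(a) therefore
also holds for sums of different $k$-by-$k$ elements, each with approximation
ratio at most $\tau^{2}$.

\section{Linear Elements on Triangulated Manifolds}\label{sec:manifold}

For linear elements the hard assemblies can be made geometric. Fix a simplex
$\mathcal{S}\subset\mathbb{R}^{d}$ with $d\geq2$. Let $E$ be the element with
$E[u]=\int_{\mathcal{S}}|\nabla u|^{2}$ for affine $u$, expressed in vertex
values. A \emph{manifold instance} is a $d$-manifold with boundary, glued from
congruent copies of $\mathcal{S}$ along facets, with a positive constant
coefficient on each simplex and with some vertices held at zero. Two simplices
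may meet in more than one face. The linear finite element stiffness matrix of
such an instance is an assembly of $E$.

\begin{thm}
The problem $\Asm(E)$, restricted to manifold instances, and the problem
$\Spa(\sqrt{\sigma(E)})$ reduce to each other.
\end{thm}

\begin{proof}
One direction is Theorem~\ref{thm:main}(a). For the other, let $A$ be the
assembly of $E$ produced by Section~\ref{sec:hard}. Its unknowns have types,
which we regard as colors modulo $d+1$. All gluings below preserve colors, so
they are isometries.

For each copy in $A$ take a separate simplex, with vertices $v_{0},\dots,v_{d}$
of colors $0,\dots,d$. Attach a new simplex, with one new vertex, to each of its
facets. The boundary facets of the resulting ball are indexed by pairs $(j,l)$
with $j\neq l$. The facet $(j,l)$ omits color $l$ in the simplex attached
opposite $v_{j}$. Assign to $v_{i}$ the facets $(i+1,i+2)$ and $(i+2,i+1)$.
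Both contain $v_{i}$, and the $2(d+1)$ assigned facets are distinct.

On each facet assigned to $v_{i}$, grow a chain of simplices as follows. Attach
a simplex with a new vertex of the omitted color. Then pass to its facet that
omits the next color, in the cyclic order of the colors other than $i$. After
at most $2d$ steps we reach a boundary facet that omits color $i+1$ and
consists of $v_{i}$ and vertices created in this chain. Call the two facets so
obtained the entrance and the exit of $v_{i}$.

For each unknown of $A$, list its occurrences in some order. Glue the exit of
each occurrence to the entrance of the next. Every step identifies two disjoint
boundary facets, so the result is a manifold with boundary. Two original
vertices are identified exactly when they hold the same unknown. Hold the
vertices of the zero slots at zero.

Give each original simplex its weight in $A$, and give all added simplices a
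common coefficient $\eta'$. Let $\hat{A}$ be the stiffness matrix, and let $y$
denote the values at the added vertices. Then $A[u]\leq\hat{A}[(u,y)]$. Since
$\kappa(A)\leq e^{\Lambda}$, we can choose $\eta'\geq e^{-\Lambda}$ so that
$\hat{A}[(u,0)]\leq2A[u]$. The null space of $E$ is the constants, and every
added vertex is joined to an original vertex through $O(1)$ simplices. So
$\hat{A}$ is nonsingular with $\kappa(\hat{A})\leq e^{\Lambda}$. It lifts $A$,
and its size is larger by a constant factor.
\end{proof}

\begin{example}
Let $\mathcal{S}$ be a triangle with an obtuse angle $\gamma$. An elementary
calculation gives $\sigma(E)$. In terms of the gradient $g$, the element is a
multiple of $\|g\|^{2}$. A Laplacian on its vertices is
$\sum_{e}w_{e}(t_{e}^{T}g)^{2}$, where $w_{e}\geq0$ and the $t_{e}$ are unit
vectors along the edges. With suitable signs, these vectors lie in a sector of
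angle $\psi=\pi-\gamma$ bounded by the two shorter edges. Taking $g$ along and
across the bisector of the sector shows that $\sigma(E)\geq\cot^{2}(\psi/2)$.
Equal weights $w_{e}$ on the two shorter edges, and zero on the third, attain
this bound. Hence
\[
\sqrt{\sigma(E)}=\tan(\gamma/2).
\]
For the triangle of~\cite[Example 3]{AST}, with vertices $(0,0)$, $(1,0)$ and
$(1/2,a)$ for small $a>0$, this is $1/(2a)$, in agreement with the lower bound
proved there. Manifold instances built from this triangle are equivalent to
general sparse systems of condition number $1/(2a)$. The thin quadratic element
of~\cite[Example 2]{AST} is also arbitrarily ill conditioned. It has
$\sigma(E)\leq2$, however, so its assemblies reduce to sparse systems of
condition number $\sqrt2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AJSS}
A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford.
Perron--Frobenius theory in nearly linear time: positive eigenvectors,
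M-matrices, graph kernels, and other applications. In \emph{Proc. SODA}, 2019.

\bibitem{ACST}
H.~Avron, D.~Chen, G.~Shklarski, and S.~Toledo.
Combinatorial preconditioners for scalar elliptic finite-element problems.
\emph{SIAM J. Matrix Anal. Appl.}, 31, 2009.

\bibitem{AST}
H.~Avron, G.~Shklarski, and S.~Toledo.
On element SDD approximability. arXiv preprint, 2009.

\bibitem{BCPT}
E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo.
On factor width and symmetric H-matrices.
\emph{Linear Algebra Appl.}, 405, 2005.

\bibitem{BHV}
E.~G. Boman, B.~Hendrickson, and S.~Vavasis.
Solving elliptic finite element systems in near-linear time with support
preconditioners. \emph{SIAM J. Numer. Anal.}, 46, 2008.

\bibitem{DS}
S.~I. Daitch and D.~A. Spielman.
Faster approximate lossy generalized flow via interior point algorithms.
In \emph{Proc. STOC}, 2008.

\bibitem{DKPZ}
M.~Ding, R.~Kyng, M.~Probst Gutenberg, and P.~Zhang.
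Hardness results for Laplacians of simplicial complexes via sparse-linear
equation complete gadgets. In \emph{Proc. ICALP}, 2022.

\bibitem{KS}
R.~Kyng and S.~Sachdeva.
Approximate Gaussian elimination for Laplacians: fast, sparse, and simple.
In \emph{Proc. FOCS}, 2016.

\bibitem{KZ}
R.~Kyng and P.~Zhang.
Hardness results for structured linear systems. In \emph{Proc. FOCS}, 2017.

\bibitem{Nep}
S.~V. Nepomnyaschikh.
Mesh theorems on traces, normalizations of function traces and their inversion.
\emph{Soviet J. Numer. Anal. Math. Modelling}, 6, 1991.

\bibitem{PS}
R.~Peng and D.~A. Spielman.
An efficient parallel solver for SDD linear systems.
In \emph{Proc. STOC}, 2014.

\bibitem{RS}
R.~Rubinfeld and M.~Sudan.
Robust characterizations of polynomials with applications to program testing.
\emph{SIAM J. Comput.}, 25, 1996.

\bibitem{SW}
T.~Saranurak and D.~Wang.
Expander decomposition and pruning: faster, stronger, and simpler.
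In \emph{Proc. SODA}, 2019. arXiv:1812.08958.

\bibitem{ST2}
D.~A. Spielman and S.-H. Teng.
Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{ST}
D.~A. Spielman and S.-H. Teng.
Nearly linear time algorithms for preconditioning and solving symmetric,
diagonally dominant linear systems.
\emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.

\bibitem{Sz}
L.~Sz\'ekelyhidi.
On a class of linear functional equations.
\emph{Publ. Math. Debrecen}, 29, 1982.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12, 2012.

\end{thebibliography}

\end{document}
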